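# Sharp Kirchhoff bounds for switching between two states of a chemical reaction network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Ouyang and Tu bounded the cost of slowly driving a chemical reaction network (CRN) with prescribed link capacities by the Joule heat of a fixed circuit. Here, we determine how far a bound of this kind can be improved when all probability is moved from one state to another in a finite network. The best such bound is $\mathcal R/\tau$, where $\tau$ is the duration and $\mathcal R$ is the effective resistance minimized over a frozen probability distribution. We prove that the slow-driving minimum always lies between $\mathcal R/\tau$ and $(4+\pi)\mathcal R/\tau$, and that both constants are optimal. The original Kirchhoff bound is too small by a factor of order $N$ in the worst $N$-state network. For arbitrary initial and final distributions, a related static problem gives the slow-driving minimum within a factor 5.21. Finally, we treat state-to-state switching under the capacity constraint at any speed, using the exact entropy production. The least dissipation at mean switching time $T$ lies between the least dissipations per turnover of steady states with turnover times $4T$ and $T/26$. The upper bound is achieved by varying only the reactions that touch the initial or the final state.

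---

Changing the state of a molecular system in finite time dissipates free energy. For overdamped Langevin dynamics, the least cost is set by a Wasserstein distance [2]. For discrete states, it depends on how the rates are restricted. With one global constraint on activity or mobility, it is known in terms of a Wasserstein distance on the graph [3,4].

Zhang, Ouyang and Tu [1] instead gave each reaction its own capacity. They showed that slow optimal protocols follow geodesics of a metric defined by a circuit whose resistances change with the probability distribution. Replacing each resistance by its smallest possible value gave their Kirchhoff bound. They compared this bound with the true minimum numerically on three states.

Their metric belongs to the family of discrete transport metrics of Maas [5]. Its relation to effective resistance at a given distribution has been developed in Refs. [6,7]. The global comparisons of Erbar and Maas with graph distances involve the smallest rate in the network [8]. Under another kinetic constraint, conservative protocols are within a factor two of optimal [9], but this compares two control problems without evaluating either. We know of no earlier static quantity shown to give the locally constrained minimum within a network-independent factor. In this paper we obtain one, find the exact factor for slow state-to-state switching, and extend the comparison to finite speed.

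***The switching problem.*** Consider a master equation on a connected network of $N$ states. The current on link $ij$ is $J_{ij}=P_ik_{ij}-P_jk_{ji}$, so that $\dot P=-\operatorname{div}J$ with $(\operatorname{div}J)_i=\sum_jJ_{ij}$. The cost of a protocol is its entropy production in units of $k_B$,

$$\mathcal C=\int\sum_{\text{links}}J_{ij}\ln\frac{P_ik_{ij}}{P_jk_{ji}}\,dt. \tag{1}$$

The *capacity constraint* is $k_{ij}+k_{ji}=C_{ij}$. For slow driving from $P^0$ to $P^1$ in time $\tau$, Ref. [1] obtains the minimum cost $\mathcal L^2/\tau$, where

$$\mathcal L^2=\inf_{P(\cdot)}\int_0^1\|\dot P\|_P^2\,dt,\qquad \|\xi\|_Q^2=\min_{\operatorname{div}I=\xi}\ \sum_{\text{links}}\frac{I_{ij}^2}{g_{ij}(Q)}. \tag{2}$$

The conductances are $g_{ij}(P)=C_{ij}P_iP_j/(P_i+P_j)$. We take Eq. (2) as the definition of the slow-driving problem. The infimum is over absolutely continuous paths from $P^0$ to $P^1$ in the closed simplex. A link of zero conductance costs nothing if it carries no current and has infinite cost otherwise.

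Other local constraints give other conductances. We call $g_{ij}(P_i,P_j)$ *admissible* if it is continuous, concave and homogeneous of degree one on $[0,\infty)^2$, and positive and $C^1$ on $(0,\infty)^2$. This includes the capacity constraint, the gene circuit of Ref. [1] (where $g_{ij}\propto P_j$), and the logarithmic mean of Ref. [5]. We write $\delta_a$ for the distribution concentrated on state $a$.

***The optimal Kirchhoff bound.*** The bound $\Sigma_{kh}$ of Ref. [1] replaces every $g_{ij}$ by $C_{ij}/4$. This treats each link as if all the probability sat at its two ends. We instead make the links share one distribution:

$$\mathcal R(\xi)=\min_{Q\ge0,\ \sum_iQ_i=1}\|\xi\|_Q^2,\qquad \mathcal R_{ab}=\mathcal R(\delta_a-\delta_b). \tag{3}$$

This is a convex problem with no time variable. It is the best bound that comes from replacing the metric by a smaller constant one (Sec. I.A in the Supplementary Materials, SM).

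**Result 1.** *For any admissible conductances and any two distinct states $a,b$,*

$$\mathcal R_{ab}\le\mathcal L^2(\delta_a,\delta_b)\le(4+\pi)\,\mathcal R_{ab}. \tag{4}$$

*Neither constant can be improved, even under the capacity constraint with all capacities equal. If $P^1-P^0=m(\delta_b-\delta_a)$ with $0<m\le1$, then $m^2\mathcal R_{ab}\le\mathcal L^2\le(4+\pi)m\mathcal R_{ab}$.*

The last statement covers the examples of Ref. [1]. For their three-state network with $C_{12}=5$, $C_{13}=C_{23}=10$ and $m=0.7$, it raises the lower bound from $0.196/\tau$ to $0.290/\tau$.

The lower bound in Eq. (4) is a standard use of convexity and is implicit in the dual formulation of discrete transport [10]. Optimized resistances also have a history. Ghosh, Boyd and Saberi optimized them over link weights [11]. For arithmetic-mean conductances, $\sqrt{\mathcal R_{ab}}$ is a distance of Davies [12], up to normalization. In the continuum, Eq. (3) is the mass optimization problem of Bouchitté and Buttazzo [13], and the lower bound is exact for point masses. What is new in Result 1 is the upper bound on arbitrary networks and its sharp constant.

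***A cycloid protocol.*** The difficulty in the upper bound is that the optimal $Q$ is not available initially. Probability must first be placed in the intermediate states and later removed. We show that both operations can be carried out with fractions of the current that the optimal circuit already carries. This gives

$$\|2Q-\delta_a-\delta_b\|_Q^2\le\mathcal R_{ab} \tag{5}$$

for the minimizing $Q$ (Sec. I.B in SM).

We then use only mixtures of $P^0$, $Q$ and $P^1$. In this triangle the cost is bounded by that of a brachistochrone problem. Our path starts along one side, follows a cycloid, and ends along the other side. For any three distributions and any $A,B>0$ with $\|P^1-P^0\|_Q\le A$ and $\|2Q-P^0-P^1\|_Q\le B$, it gives

$$\mathcal L^2(P^0,P^1)\le4A^2+4AB\arctan(B/A) \tag{6}$$

(Sec. I.C in SM). Equation (5) allows $A^2=B^2=\mathcal R_{ab}$, which yields $4+\pi$.

***The limited benefit of indirect pathways.*** Connect $a$ to $b$ through $n$ intermediate states in parallel, with all capacities equal to $C$. The Kirchhoff bound is $8/(nC\tau)$ and vanishes as $n$ grows. The true cost does not, because the intermediates must share the available probability.

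**Result 2.** *Assume the capacity constraint. Suppose $a$ and $b$ are not adjacent and every link touching them has capacity at most $C$. Whatever the rest of the network is,*

$$\mathcal L^2(\delta_a,\delta_b)\ge\frac{8+2\pi}{C}. \tag{7}$$

*The parallel networks approach equality as $n\to\infty$. For $N\ge3$, the supremum of $\mathcal L^2(\delta_a,\delta_b)/(\tau\Sigma_{kh})$ over all $N$-state networks and all pairs of states lies between $(4+\pi)(N-2)/4$ and $(4+\pi)N/2$.*

A single direct link of capacity $C$ has $\mathcal L^2=\pi^2/C$ [1]. Since $8+2\pi>\pi^2$, no collection of such indirect routes, however large, is as cheap as one direct link.

***Arbitrary initial and final distributions.*** For general endpoints, $\mathcal R$ alone cannot be accurate. Moving a small amount $m$ out of $\delta_a$ in a two-state network has $\mathcal L^2\simeq4m/C$, whereas $\mathcal R=4m^2/C$. One more term repairs this.

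**Result 3.** *For any admissible conductances and any distributions $P^0,P^1$, define the convex problem*

$$\mathcal K=\min_Q\max\left\{\|P^1-P^0\|_Q^2,\ 3\|2Q-P^0-P^1\|_Q^2\right\}, \tag{8}$$

*where $Q$ ranges over distributions. Then $\mathcal K\le\mathcal L^2\le\big(4+\frac{2\pi}{3\sqrt3}\big)\mathcal K\le5.21\,\mathcal K$.*

***Switching at finite speed.*** We now return to the exact cost (1) under the capacity constraint. A current $J$ from $i$ to $j$ requires $k_{ij}=(C_{ij}P_j+J)/(P_i+P_j)$ and dissipates at the rate

$$\sigma_{ij}(J;P)=J\ln\frac{1+J/(C_{ij}P_j)}{1-J/(C_{ij}P_i)}. \tag{9}$$

Bounded rates cannot empty a state in finite time. We therefore measure speed by the mean switching time $\int_0^\infty(1-P_b)\,dt$. Let $\mathcal C^*(T)$ be the infimum of the cost over protocols that start at $\delta_a$ and have mean switching time at most $T$. Its static counterpart is

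$$\Sigma_{ss}(T)=\min\Big\{\sum_{\text{links}}\sigma_{ij}(I_{ij};w):\ \operatorname{div}I=\delta_a-\delta_b,\ w\ge0,\ \sum_iw_i=T\Big\}. \tag{10}$$

Here $w/T$ is a steady state with constant rates, in which a current $1/T$ flows from $a$ to $b$ and is returned for free. Thus $\Sigma_{ss}$ is the least dissipation per turnover. Both quantities are infinite when the requested speed is unattainable. Expanding Eq. (9) to second order in the current turns Eq. (10) into $\mathcal R_{ab}/T$.

**Result 4.** *Under the capacity constraint, for every network, all distinct states $a,b$, and all $T,\gamma>0$,*

$$\Sigma_{ss}(4T)\le\mathcal C^*(T)\le\Sigma_{ss}(T/26), \tag{11}$$

$$\Sigma_{ss}\big((1+\gamma)T\big)-\ln(1+1/\gamma)\le\mathcal C^*(T)\le\Sigma_{ss}\big(T/(1+\gamma)\big)+3/\gamma. \tag{12}$$

*When finite, the upper bounds are met by protocols with constant rates on every link that touches neither $a$ nor $b$.*

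Equation (11) locates the whole speed–dissipation curve up to a universal rescaling of time. Equation (12) is the stronger statement when the cost is large, since its additive errors do not depend on the network. A version with a fixed deadline and a final error is given in Sec. III.E in SM.

The protocol keeps the optimal steady-state rates inside the network, releases probability gradually from $a$, and retains it at $b$. We split its cost into a steady part and an excess, following the idea of Hatano and Sasa [14]. The main step is to bound the excess using the optimality of the steady state. Periodic driving and steady states with the same averaged currents were compared in Refs. [15,16]. Here the system must start in one state and end in another, so the cost of filling and emptying the network has to be controlled as well.

***Discussion.*** For slow state-to-state switching, Result 1 gives the exact reach of the Kirchhoff method. The best fixed circuit can gain a factor of order $N$ over the original one. In the worst case it remains a factor $4+\pi$ below the true cost. The same constant is sharp for Maas's logarithmic-mean distance (Sec. II.B in SM).

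Reference [1] asks which reactions are the important ones to control. For switching between two states, Result 4 shows that time dependence is needed only at those states, up to a universal loss of speed. The other rates must be well chosen but can stay fixed.

We do not claim that the constants in Results 3 and 4 are optimal, and the worst-case ratio in Result 2 is determined only within a factor of about two. We have not treated nonlinear rate equations or the cost of operating the controller.

---

# Supplementary Materials

## I. Bounds for slow driving

### A. Convexity and the lower bound

An admissible conductance is nonnegative and superadditive, hence nondecreasing. Therefore, for $q>0$,

$$P\ge qQ\quad\Longrightarrow\quad\|\xi\|_P^2\le\|\xi\|_Q^2/q. \tag{S1}$$

Peyre [17] used this comparison along straight segments in the continuum.

Because $g$ is concave and continuous, $I^2/g(Q)$ is jointly convex and lower semicontinuous. The conductances are bounded on the simplex, so the minima over currents and over $Q$ are attained. The function $\|\xi\|_Q^2$ is then also jointly convex and lower semicontinuous. For a path with time average $\bar P=\int_0^1P\,dt$ and a bounded function $f$, Jensen's inequality gives

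$$\Big\|\int_0^1f\dot P\,dt\Big\|_{\bar P}^2\le\int_0^1f^2\,\|\dot P\|_P^2\,dt. \tag{S2}$$

Taking $f=1$ proves $\mathcal R(P^1-P^0)\le\mathcal L^2$. As usual, parametrizing paths at constant speed shows that $\mathcal L$ is the infimum of the lengths $\int\|\dot P\|_P\,dt$.

Any $P$-independent function that lies below $\|\xi\|_P^2$ for all $P$ is at most $\mathcal R(\xi)$. Conversely, $\mathcal R$ is convex, even, positive for $\xi\ne0$ and homogeneous of degree two, so $\sqrt{\mathcal R}$ is a norm. The square of a supporting linear functional at a given $\xi$ is a constant quadratic form that lies below the metric and equals $\mathcal R$ at $\xi$. This proves the optimality stated after Eq. (3).

### B. Filling and emptying the optimal circuit

Let $(I,Q)$ attain $\mathcal R=\mathcal R_{ab}$. By Thomson's principle, $I$ is the unit electrical current from $a$ to $b$ for the conductances $g(Q)$. Thus

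$$I_{ij}=\mathcal R\,g_{ij}(Q)(v_j-v_i),\qquad v_a=0,\quad v_b=1.$$

The maximum principle gives $0\le v\le1$ on the conducting component that contains $a$ and $b$. Set $v=0$ elsewhere. Keep only the links that carry current, and orient each one, $e=(i\to j)$, so that $I_e>0$.

For each end $i$ of $e$, put $\eta_{e,i}=Q_i\,\partial_ig_e/g_e$, with $\eta_{e,i}=0$ if $Q_i=0$. The two numbers attached to a link are nonnegative and sum to one by Euler's identity. This also holds when one end is empty, because $g_e$ is then linear in the other.

At fixed $I$, the scale-invariant function $(\sum_iQ_i)\sum_eI_e^2/g_e(Q)$ is minimal at $Q$. Differentiating in a positive coordinate $Q_i$ and multiplying by $Q_i$ gives

$$\mathcal R\,Q_i=\sum_{e\ni i}\frac{I_e^2}{g_e}\,\eta_{e,i}. \tag{S3}$$

Both sides vanish if $Q_i=0$, so Eq. (S3) holds for all $i$.

On $e=(i\to j)$ we have $I_e^2/g_e=\mathcal RI_e(v_j-v_i)$. Define

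$$\theta_e=v_i+\eta_{e,i}(v_j-v_i)=v_j-\eta_{e,j}(v_j-v_i)\in[0,1].$$

Equation (S3) becomes

$$Q_i=\sum_{e\text{ out of }i}I_e(\theta_e-v_i)+\sum_{e\text{ into }i}I_e(v_i-\theta_e)=\operatorname{div}(\theta I)_i-v_i(\operatorname{div}I)_i.$$

Since $\operatorname{div}I=\delta_a-\delta_b$, this says $\operatorname{div}(\theta I)=Q-\delta_b$. Hence

$$\operatorname{div}\big((2\theta-1)I\big)=2Q-\delta_a-\delta_b.$$

Equation (5) follows from $|2\theta_e-1|\le1$.

### C. The cycloid

On the triangle $0\le q\le1-|z|$, set

$$P=\frac{1-q-z}{2}P^0+qQ+\frac{1-q+z}{2}P^1.$$

Then $2\dot P=\dot z\,(P^1-P^0)+\dot q\,(2Q-P^0-P^1)$. The norm $\|\cdot\|_Q$ is Euclidean on the subspace where it is finite. Equation (S1) therefore gives

$$\|\dot P\|_P^2\le\frac{A^2\dot z^2+B^2\dot q^2+2\kappa\dot z\dot q}{4q}$$

for a constant $|\kappa|\le AB$. If $z(1-t)=-z(t)$ and $q(1-t)=q(t)$, the cross term integrates to zero. So $\mathcal L$ is at most the length of any mirror-symmetric curve from $(-1,0)$ to $(1,0)$ in the triangle, measured by

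$$ds^2=\frac{A^2dz^2+B^2dq^2}{4q}. \tag{S4}$$

Put $\psi=\arctan(B/A)$ and $h=1/(1+\psi\tan\psi)$. Consider the cycloid arc

$$z=h\tan\psi\,(\varphi+\sin\varphi\cos\varphi),\qquad q=h\cos^2\varphi,\qquad|\varphi|\le\psi.$$

Its slope is $dq/dz=-\tan\varphi/\tan\psi$, and its endpoints satisfy $q+|z|=1$. It is thus concave and tangent to the two sides, so it stays in the triangle. Along it $ds=B\sqrt h\,d\varphi$.

Join each endpoint to the corresponding lower corner along the side. Each of these segments has length

$$\int_0^{h\cos^2\psi}\frac{\sqrt{A^2+B^2}}{2\sqrt q}\,dq=A\sqrt h.$$

The total length is $2\sqrt h\,(A+B\psi)$. Its square is $4A^2+4AB\psi$, which proves Eq. (6).

### D. The inequalities in Results 1 and 3

Equations (S2), (5) and (6) prove Eq. (4).

If $P^1-P^0=m(\delta_b-\delta_a)$, then $D=P^0-m\delta_a=P^1-m\delta_b$ is nonnegative. For any path $P(t)$ from $\delta_a$ to $\delta_b$, the path $D+mP(t)$ joins $P^0$ to $P^1$. By Eq. (S1), it costs at most $m$ times as much. The lower bound $m^2\mathcal R_{ab}$ follows from Sec. I.A.

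For Result 3, take a path of length $\ell$ traversed at constant speed. Integration by parts gives

$$\int_0^1(1-2t)\dot P\,dt=2\bar P-P^0-P^1.$$

Apply Eq. (S2) with $f=1$ and with $f=1-2t$. Since $\int_0^1(1-2t)^2dt=1/3$, both terms in Eq. (8) are at most $\ell^2$ at $Q=\bar P$. Hence $\mathcal K\le\mathcal L^2$. The upper bound is Eq. (6) with $A^2=\mathcal K$ and $B^2=\mathcal K/3$; the case $P^0=P^1$ is trivial.

## II. Sharpness and examples

### A. The lower bound for indirect pathways

**Lemma 1.** *Every curve from $(-1,0)$ to $(1,0)$ in the triangle has length at least $\sqrt{4+\pi}$ in the metric (S4) with $A=B=1$.*

*Proof.* A curve of finite length makes no displacement while $q=0$, so it has a maximum height $M>0$. For $0<q\le M$ define

$$c_1(q)=\frac{1}{2\sqrt{\min(2q,M)}},\qquad c_2(q)=\sqrt{\frac1{4q}-c_1(q)^2}.$$

The Cauchy–Schwarz inequality gives $ds\ge c_1|dz|+c_2|dq|$.

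The total horizontal travel is at least 2. For $u\le M/2$, the horizontal travel at heights below $u$ is at least $2u$. Indeed, $q\le1-|z|$ forces a travel of at least $u$ before the first visit to height $u$, and again after the last. Writing

$$c_1(q)=c_1(M)+\int_0^{M/2}\mathbf 1_{q<u}\,|c_1'(u)|\,du,$$

we obtain

$$\int c_1|dz|\ge\frac1{\sqrt M}+\int_0^{M/2}2u\,|c_1'(u)|\,du=\frac1{\sqrt M}+\frac{\sqrt M}{2}.$$

The curve also rises to height $M$ and returns, so

$$\int c_2|dq|\ge2\int_0^{M/2}\frac{dq}{\sqrt{8q}}+\int_{M/2}^M\sqrt{\frac1q-\frac1M}\,dq=\Big(\frac12+\frac\pi4\Big)\sqrt M.$$

The sum is $M^{-1/2}+(1+\pi/4)M^{1/2}\ge\sqrt{4+\pi}$. ∎

Under the hypotheses of Eq. (7), set $z=P_b-P_a$ and $q=1-P_a-P_b$. The point $(z,q)$ lies in the triangle. Since $g_{aj}\le CP_j$ and $b$ is not a neighbor of $a$, the total conductance at $a$ is at most $Cq$. The same holds at $b$, and the two sets of links are disjoint. Applying Cauchy–Schwarz to each set gives

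$$\|\dot P\|_P^2\ge\frac{\dot P_a^2+\dot P_b^2}{Cq}=\frac2C\,\frac{\dot z^2+\dot q^2}{4q}. \tag{S5}$$

Lemma 1 now proves Eq. (7).

### B. Sharpness of $4+\pi$ and the gap in the Kirchhoff bound

Take $n$ parallel intermediates with unit capacities. Put probability $q/n$ on each intermediate and $(1-q)/2$ on each of $a$ and $b$. Sending current $1/n$ along each route gives

$$\mathcal R_{ab}\le\min_q\Big(\frac2q+\frac4{n(1-q)}\Big)=\Big(\sqrt2+\frac2{\sqrt n}\Big)^2.$$

Together with Eqs. (4) and (7), this implies $\mathcal R_{ab}\to2$ and $\mathcal L^2\to8+2\pi$. Hence the upper constant in Eq. (4) and the constant in Eq. (7) are sharp.

For a general network under the capacity constraint, let $R_{ab}$ be the effective resistance with conductances $C_{ij}$. Then $\tau\Sigma_{kh}=4R_{ab}$. The uniform distribution has $g_{ij}=C_{ij}/(2N)$, so $\mathcal R_{ab}\le2NR_{ab}$. Equation (4) gives $\mathcal L^2/(\tau\Sigma_{kh})\le(4+\pi)N/2$.

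The parallel network has $R_{ab}=2/(N-2)$. By Eq. (7), its ratio is at least $(4+\pi)(N-2)/4$. This completes the proof of Result 2.

Three states suffice for some other conductances. On the chain $a$–$c$–$b$ with $g_{ac}=g_{bc}=P_c$, we have $\mathcal R_{ab}=2$, and Eq. (S5) holds with $C=1$. The ratio is then exactly $4+\pi$.

For the logarithmic mean $\Lambda(x,y)=(x-y)/\ln(x/y)$, take the same chain with $g_{ac}=\ln(1/\nu)\,\Lambda(\nu P_a,P_c)$, and likewise for $b$. As $\nu\to0$, both conductances tend to $q=P_c$ at interior points, so $\limsup\mathcal R_{ab}\le2$.

Both conductances are at most $\ln(1/\nu)\Lambda(\nu,q)$. This function is monotone in $q$ and converges pointwise to $q$, hence uniformly on $[0,1]$. So Eq. (S5) holds with $C=1$ and $q+\epsilon$ in the denominators, where $\epsilon\to0$. The curve $(z,q+\epsilon)/(1+\epsilon)$ lies in the triangle, and its ends are within length $O(\sqrt\epsilon)$ of the corners. Lemma 1 gives $\liminf\mathcal L^2\ge8+2\pi$. Thus $4+\pi$ is also sharp among Maas distances of reversible chains.

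### C. Sharpness of the lower constant

Take a chain of $n$ links of unit capacity with ends $a$ and $b$. Here $\|\delta_a-\delta_b\|_Q^2=\sum_i\deg(i)/Q_i$, so

$$\mathcal R_{ab}=\big(2+\sqrt2\,(n-1)\big)^2\ge2n^2.$$

Fix $k$, and let $U$ be uniform on the first $k$ states. By Eq. (S1), the path $(1-t^2)\delta_a+t^2U$ has length at most $\ell_k=2\|U-\delta_a\|_U$, which does not depend on $n$.

To shift this block by one site, give its first state probability $(1-u)/k$ and the next empty state probability $u/k$. Each of the $k$ links involved carries current $\dot u/k$, so

$$\|\dot P\|_P^2\le\dot u^2\Big(2+\frac1{k\,u(1-u)}\Big).$$

One shift thus has length at most $\sqrt2+\pi/\sqrt k$. Shifting to the far end and collecting the block at $b$ gives $\mathcal L\le2\ell_k+n(\sqrt2+\pi/\sqrt k)$. Letting $n\to\infty$ and then $k\to\infty$ proves $\mathcal L^2/\mathcal R_{ab}\to1$. This completes the proof of Result 1.

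### D. The three-state example

For $C_{12}=5$ and $C_{13}=C_{23}=10$, symmetry and convexity allow $Q_1=Q_2=1-u$ and $Q_3=2u-1$. The effective conductance is $5(7/2-5u/2-1/u)$, with maximum $5(7/2-\sqrt{10})$. For $m=0.7$ this gives $m^2\mathcal R_{12}\approx0.290$, whereas $\tau\Sigma_{kh}=4m^2/10=0.196$.

## III. Switching at finite speed

Write $\Sigma=\Sigma_{ss}$. Equation (9) splits as

$$\sigma_{ij}(J;P)=\phi(J,C_{ij}P_j)+\phi(-J,C_{ij}P_i),\qquad\phi(J,p)=J\ln(1+J/p).$$

The formula for $\phi$ applies when $p>0$ and $J>-p$. Set $\phi(0,0)=0$ and $\phi=\infty$ elsewhere.

The function $x\ln(1+x)$ is convex, so $\phi$ is jointly convex, lower semicontinuous and homogeneous of degree one. It is also nonnegative, nonincreasing in $p$, and increasing in $|J|$ at fixed sign. In particular, $\Sigma$ is convex and nonincreasing.

Every pair $(P,J)$ of finite cost that solves $\dot P=-\operatorname{div}J$ is realized by the rates given before Eq. (9). The rates between two empty states may be chosen arbitrarily.

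### A. The lower bounds

Take a protocol of finite cost and mean switching time at most $T$. For $i\ne b$ put $w_i=\int_0^\infty P_i\,dt$, so that $\sum_{i\ne b}w_i\le T$.

All currents are integrable. Away from $b$ this follows from $|J_{ij}|\le C_{ij}(P_i+P_j)$. At $b$ it follows from $J_{ib}\le C_{ib}P_i$ and $\sum_i\int_0^tJ_{ib}=P_b(t)\ge0$. Hence $P(t)\to\delta_b$, and $I=\int_0^\infty J\,dt$ is a unit flow from $a$ to $b$.

Drop the terms $\phi(J_{ib},C_{ib}P_b)$ and apply Jensen's inequality to all the others. This bounds $\mathcal C$ below by the same truncated cost evaluated at $(I,w)$. Cancel all directed cycles of $I$, which can only lower that cost. Now $I_{ib}\ge0$ and $\sum_iI_{ib}=1$. A link carrying current into $b$ contributes $-I_{ib}\ln(1-y)$, where $y=I_{ib}/(C_{ib}w_i)<1$.

First double every $w_i$ and set $w_b=2T$. The full cost of such a link is then at most

$$I_{ib}\ln\frac{1+y/2}{1-y/2}\le-I_{ib}\ln(1-y).$$

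No other link becomes more costly, and the total weight is at most $4T$. Thus $\mathcal C\ge\Sigma(4T)$.

Alternatively, keep the $w_i$ and set $w_b=\gamma T$. Since $I_{ib}<C_{ib}T$, the restored terms sum to at most $\ln(1+1/\gamma)$. This proves the lower bound in Eq. (12).

### B. The optimal steady state

Fix $T$ with $\Sigma(T)<\infty$. Finite cost forces $|I_e|\le C_eT$, so a minimizer $(I,w)$ exists. Rescaling $w$ shows that $\Sigma$ is finite near $T$ and strictly decreasing there. It therefore has a subgradient $-\lambda<0$ at $T$. With $\mu=\lambda T$,

$$\Sigma(T)+\mu/2\le\Sigma(T/2). \tag{S6}$$

The pair $(I,w)$ also minimizes $\sum_e\sigma_e+\lambda\sum_iw_i$ with no constraint on $\sum_iw_i$.

The flow $I$ has no directed cycle, so it is a convex combination of paths from $a$ to $b$. Let $X$ be the set of states on these paths. Then $w_i>0$ exactly on $X$. From now on we consider the links with both ends in $X$, oriented so that $I_e\ge0$.

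For $e=(i\to j)$ define

$$\alpha_e=\frac{I_e}{C_ew_i-I_e},\quad\beta_e=\frac{I_e}{C_ew_j+I_e},\quad u_e=\alpha_e+\beta_e,\quad\mathcal A_e=\ln\frac{1+\alpha_e}{1-\beta_e}.$$

Then $\sigma_e=I_e\mathcal A_e$ and $\partial\sigma_e/\partial I_e=\mathcal A_e+u_e$. Stationarity under the addition of circulations gives a potential $V$ on $X$ with

$$V_j-V_i=d_e:=\mathcal A_e+u_e,\qquad V_a=0.$$

Since $V$ increases along the paths, $0\le V\le\Psi:=V_b$. Stationarity in $w_i$ gives

$$\lambda w_i=\sum_{e\text{ out of }i}I_e\alpha_e+\sum_{e\text{ into }i}I_e\beta_e,\qquad\text{and hence}\quad\mu=\sum_eI_eu_e. \tag{S7}$$

Let $k^*_{ij}=(C_{ij}w_j+I_{ij})/(w_i+w_j)$ be the steady-state rates, and put $F_{ij}=w_ik^*_{ij}>0$. On $e=(i\to j)$, write $F_e^+=F_{ij}$ and $F_e^-=F_{ji}$. Their difference is $I_e$ and their ratio is $\exp\mathcal A_e$. For $I_e>0$ it follows that

$$F_e^+=\frac{I_e(1+\alpha_e)}{u_e},\qquad F_e^-=\frac{I_e(1-\beta_e)}{u_e}. \tag{S8}$$

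### C. A hitting-time estimate

Consider the time-reversed chain on $X$, with generator

$$(Gf)_i=\frac1{w_i}\sum_jF_{ji}(f_j-f_i).$$

It is irreducible. Let $H_i$ be its hitting time of $a$ from $i$, with $H_a=0$.

**Lemma 2.** *If $\mu\le1/2$, then $\mathbb EH_i\le3\mu T$ for all $i\in X$.*

*Proof.* By Eq. (S7), some path in the decomposition of $I$ has $\sum_eu_e\le\mu$. On this path $\beta_e\le1/2$, so $\mathcal A_e\le(2\ln2)u_e$. Summing $d_e$ along it gives

$$\Psi\le(1+2\ln2)\mu\le2.4\mu\le1.2.$$

On every link, $u_e+\ln(1+u_e)\le d_e\le\Psi$. Hence $u_e<1$ and $d_e\ge3u_e/2$.

Links without current have $d_e=0$ and do not contribute below. On the others, Eq. (S8) gives

$$F_e^-d_e=I_e\Big(\frac{\mathcal A_e}{\exp\mathcal A_e-1}+1-\beta_e\Big)\le2I_e,$$

$$F_e^+d_e=I_e\Big(\frac{\mathcal A_e}{1-\exp(-\mathcal A_e)}+1+\alpha_e\Big)\ge2I_e.$$

For $i\ne a$ it follows that

$$w_i(GV)_i=\sum_{e\text{ out of }i}F_e^-d_e-\sum_{e\text{ into }i}F_e^+d_e\le2(\operatorname{div}I)_i\le0.$$

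Next, $u_e<1$ implies $(1-\beta_e)u_e\ge\alpha_e$. So Eq. (S8) also gives $F_e^-d_e^2\ge\frac94I_e\alpha_e$ and $F_e^+d_e^2\ge\frac94I_e\beta_e$. By Eq. (S7),

$$\sum_jF_{ji}(V_j-V_i)^2\ge\tfrac94\lambda w_i.$$

The function $f=2\Psi V-V^2$ takes values in $[0,\Psi^2]$. For $i\ne a$ it satisfies

$$(Gf)_i=2(\Psi-V_i)(GV)_i-\frac1{w_i}\sum_jF_{ji}(V_j-V_i)^2\le-\tfrac94\lambda.$$

Dynkin's formula now gives $\mathbb EH_i\le4\Psi^2/(9\lambda)\le3\mu T$. ∎

### D. The switching protocol

**Lemma 3.** *For every $s>0$ there is a protocol from $\delta_a$ with mean switching time at most $3s+T$ and*

$$\mathcal C\le\Sigma(T)+\min\Big\{\frac Ts,\ \frac{T\max_i\mathbb EH_i}{s^2}\Big\}. \tag{S9}$$

*Its rates are constant on all links that touch neither $a$ nor $b$.*

*Proof.* We first bound the cost of an auxiliary pulse of probability. We then average time shifts of this pulse to obtain a protocol.

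*Step 1: the pulse.* Let $S$ be independent of the reversed chain, with density $r(t)=t^2\exp(-t/s)/(2s^3)$ for $t>0$ and $r(t)=0$ otherwise. Then

$$\mathbb ES=3s,\qquad\mathbb ES^{-1}=\frac1{2s},\qquad\mathbb ES^{-2}=\frac1{2s^2}.$$

Let $\rho_i$ be the density of $S+H_i$, so that $\rho_a=r$. Conditioning on the first jump gives $\dot\rho_i=(G\rho)_i$ for $i\ne a$. Each $\rho_i$ is positive for $t>0$, is $O(t^2)$ at zero, and decays exponentially.

Define populations $p_i=w_i\rho_i$ and currents $Y_{ij}=F_{ij}\rho_i-F_{ji}\rho_j$. These are the currents that the rates $k^*$ produce from $p$. They satisfy

$$\int_0^\infty Y_e\,dt=I_e,\qquad(\operatorname{div}Y)_i=\rho_i(\operatorname{div}I)_i-w_i(G\rho)_i. \tag{S10}$$

On $e=(i\to j)$, we have $\sigma_e(Y_e;p)=Y_e[\mathcal A_e+\ln(\rho_i/\rho_j)]$. Sum over links, and use Eq. (S10) together with $\sum_i(\operatorname{div}Y)_i=0$. This gives

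$$\sum_e\sigma_e(Y_e;p)=\sum_eY_e\mathcal A_e-\rho_b\ln\frac{\rho_b}r-\sum_{i\ne a}w_i\dot\rho_i\ln\frac{\rho_i}r.$$

The first term integrates to $\Sigma(T)$. The second integrates to minus a relative entropy, which is at most zero. For the third, use

$$\frac d{dt}\Big(\rho_i\ln\frac{\rho_i}r-\rho_i\Big)=\dot\rho_i\ln\frac{\rho_i}r-\rho_i\frac{\dot r}r.$$

The expression in parentheses vanishes at zero and at infinity, and $\dot r/r=2/t-1/s$. Therefore

$$\int_0^\infty\sum_e\sigma_e(Y_e;p)\,dt\le\Sigma(T)+\sum_{i\ne a}w_i\,\mathbb E\Big[\frac1s-\frac2{S+H_i}\Big]. \tag{S11}$$

Each expectation is at most $1/s$. It also equals

$$2\,\mathbb E\Big[\frac1S-\frac1{S+H_i}\Big]\le2\,\mathbb EH_i\ \mathbb ES^{-2}=\frac{\mathbb EH_i}{s^2}.$$

So the right side of Eq. (S11) is at most that of Eq. (S9).

*Step 2: the protocol.* Kill the reversed chain at rate $1/w_a$ while it is at $a$. Let $\Theta$ be its lifetime when started at $a$, which is almost surely finite. Its lifetime from $i$ is distributed as the independent sum $H_i+\Theta$. Define

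$$\tilde\rho_i(t)=\mathbb E\,\rho_i(t-\Theta),\qquad J_e(t)=\mathbb E\,Y_e(t-\Theta).$$

Conditioning on the first jump or killing event gives

$$\frac{d\tilde\rho}{dt}=G\tilde\rho+\frac{r-\tilde\rho_a}{w_a}\,\delta_a.$$

The divergence identity in Eq. (S10) is linear, so it also holds for $(J,\tilde\rho)$. It follows that

$$P(t)=w\tilde\rho(t)+\delta_a\int_t^\infty r+\delta_b\int_0^t\tilde\rho_b \tag{S12}$$

solves $\dot P=-\operatorname{div}J$, where the product $w\tilde\rho$ is taken componentwise. Moreover $P\ge0$ and $P(0)=\delta_a$. The mean switching time is $\sum_{i\ne b}\int_0^\infty P_i\,dt=3s+T-w_b$.

Since $P\ge w\tilde\rho$, monotonicity and convexity give

$$\sigma_e(J_e;P)\le\sigma_e(J_e;w\tilde\rho)\le\mathbb E\,\sigma_e\big(Y_e(t-\Theta);p(t-\Theta)\big).$$

Integrating and using Eq. (S11) proves Eq. (S9).

On a link inside $X$ that touches neither $a$ nor $b$, we have $J_{ij}=P_ik^*_{ij}-P_jk^*_{ji}$, so the rates are the constants $k^*$. Rates from $X$ to its complement are set to zero, and rates outside $X$ are fixed arbitrarily within the constraint. ∎

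### E. The upper bounds and fixed deadlines

Taking $s=\gamma T/3$ in Lemma 3 gives $\mathcal C^*((1+\gamma)T)\le\Sigma(T)+3/\gamma$. This is the upper bound in Eq. (12).

Now take $s=4T$. If $\mu\ge1/2$, the excess in Eq. (S9) is at most $1/4\le\mu/2$. If $\mu<1/2$, Lemma 2 bounds it by $3\mu/16\le\mu/2$. In both cases Eq. (S6) gives

$$\mathcal C^*(13T)\le\Sigma(T)+\mu/2\le\Sigma(T/2).$$

This is the upper bound in Eq. (11). Both upper bounds are trivial when $\Sigma(T)=\infty$, so Result 4 is proved.

Finally, let $\mathcal C_\varepsilon(\tau)$ be the least cost of reaching $P_b(\tau)\ge1-\varepsilon$ from $\delta_a$, where $0<\varepsilon<1$. Then

$$(1-\varepsilon)\,\Sigma\Big(\frac\tau{1-\varepsilon}\Big)\le\mathcal C_\varepsilon(\tau)\le\Sigma\Big(\frac{\varepsilon\tau}{26}\Big). \tag{S13}$$

For the lower bound, integrate $P$ and $J$ over $[0,\tau]$ and apply Jensen's inequality. In a path decomposition of the integrated current, keep paths from $a$ to $b$ of total weight $1-\varepsilon$ and discard the rest. Monotonicity and homogeneity give the claim.

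For the upper bound, use the protocol (S12) with $s=4T$. It satisfies $1-P_b(t)\le\int_t^\infty\tilde\rho_b$. The right side decreases in $t$, and by conservation of probability its time integral is $3s+T=13T$. Hence $1-P_b(\tau)\le13T/\tau$. Choosing $T=\varepsilon\tau/13$ proves Eq. (S13).
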